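# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR SINGLE-RESOURCE CONVEX DYNAMIC PROGRAMS WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$-period stochastic dynamic programs that control one integer resource, with additive dynamics and nonnegative $L^\natural$-convex costs. The class contains the inventory and cash management problems treated by Halman, Nannicini, and Orlin [*SIAM J. Optim.*, 25 (2015), pp. 317–350]. We show that $O(\log T\log(\Gamma/\delta))$ evaluations of fixed Markov chains determine every slope of every value function to within $\delta$, where $\Gamma$ bounds the slopes. This has two consequences. First, demands, prices, and capacities may be arbitrarily dependent and accessible only through a conditional simulator. If the costs grow at least linearly away from a target level, we obtain a policy of cost at most $(1+\epsilon)z^*+\zeta$, where $z^*$ is the optimum. Each decision takes time quasi-polynomial in $T$, $1/\epsilon$, and a ratio of slopes, and polylogarithmic in $1/\zeta$ and in the ranges of states and costs. The size of the exogenous state space plays no role. Without the growth condition the guarantee is additive. Second, for explicitly listed distributions, the guarantee $(1+\epsilon)z^*+\zeta$ is attained without a growth condition by a parallel algorithm. Its work is polynomial in the input size, $1/\epsilon$, and $\log(1/\zeta)$, and its depth is polylogarithmic in the input size, the ranges, $1/\epsilon$, and $1/\zeta$.

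**Key words.** dynamic programming, approximation algorithms, inventory control, correlated demand, parallel algorithms, discrete convexity

**AMS subject classifications.** 90C39, 90C15, 90B05, 68W10, 68W25

## 1. Introduction.

The subject of this paper is a finite-horizon stochastic dynamic program (DP) in which one resource is managed in a random environment. Section 2 gives the precise assumptions. The resource evolves as $I_{t+1}=y_t-D_t$ for $t=1,\dots,T$, with the following notation.

| | |
|---|---|
| $I_t\in\mathcal S_t$: | resource level at the start of period $t$; |
| $H_t\in\mathcal H_t$: | exogenous state, observed at the start of period $t$; |
| $y_t$: | level to which the decision maker moves the resource; |
| $D_t$: | random demand, revealed together with $H_{t+1}$. |

Given $H_t$, the pair $(D_t,H_{t+1})$ is independent of the past and of the decisions. Since $H_t$ may be the whole history of demands, prices, and forecasts, this allows any dependence over time. Period $t$ costs $g_t(H_t,I_t,y_t)$, and there is a terminal cost $g_{T+1}$. The optimal expected cost is $z^*=z_1(H_1,I_1)$, where $z_{T+1}=g_{T+1}$ and

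$$z_t(h,I)=\min_y\big\{g_t(h,I,y)+E[z_{t+1}(H_{t+1},y-D_t)\mid H_t=h]\big\}.\tag{1.1}$$

Three examples are the following.

1. *Single-item inventory control.* The order $y_t-I_t$ has a convex cost and possibly a capacity. Holding and backlogging costs are convex in $I_t$.
2. *Cash management and storage.* The level may be moved in either direction at a convex transaction cost that depends on current prices.
3. *Optimal stopping and multiple stopping.* The resource is the number of exercise rights that remain.

Halman, Nannicini, and Orlin [10], building on [6, 7], give a fully polynomial-time approximation scheme (FPTAS) for such problems when the exogenous states and their transitions are listed. Their method runs (1.1) backward and compresses each value function according to its slopes. Its running time is linear in the number of exogenous states, and they point out that it does not cover transitions given by an oracle [10, sect. 5]. For multifactor prices or evolving forecasts, that number is exponential. One can sample (1.1) instead, but the recursion nests $T$ minimizations, and nested sampling then takes time exponential in $T$.

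We show that this depth of nesting is unnecessary. All slopes of all the functions $z_t$ can be approximated with polylogarithmically many rounds, each of which is a *linear* computation of an expected reward along a fixed Markov chain (Theorem 3.5). The number of rounds does not depend on the number of states, and each round tolerates inverse polynomial errors.

Carrying out the rounds by simulation gives our main result (Theorem 4.2). For inventory control it reads as follows. Let the marginal holding and backlogging costs be positive and within a factor $U_\sigma$ of each other. Then, for any demand process with a conditional simulator and any convex ordering costs and capacities, we obtain a policy of expected cost at most $(1+\epsilon)z^*+\zeta$. Each decision takes

$$\exp\big(O(\log^3(TU_\sigma/\epsilon))\big)$$

steps, times a factor polylogarithmic in $1/\zeta$ and in the ranges of states and costs. Carrying out the rounds by matrix multiplication gives a parallel scheme for explicit input, whose depth depends only polylogarithmically on the horizon (Theorem 5.2).

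Section 2 defines the model. Section 3 develops the algorithm for slopes. Section 4 treats dependent data, section 5 gives the parallel scheme, and section 6 lists open questions. All proofs are in Appendix A. We first review related work.

**1.1. Literature review.** The technique of $K$-approximation sets [6, 7, 10] has been extended to continuous states [8], vector actions [9], and distributions given by oracles or samples [5]. These extensions retain independence between periods. Guarantees that combine a relative error with a very small additive one come from [8]. Regression methods [17] handle rich exogenous processes, but their accuracy depends on a choice of basis functions. The slope-learning method of [19] converges asymptotically for scalar storage problems.

For general multistage programs, the standard sampling bounds are exponential in $T$ [14, 22]. The recent work [21] aims at removing $T$ from the exponent of $1/\epsilon$. For inventory control with correlated demand and linear costs, balancing policies achieve a factor of two, with or without capacities [15, 16].

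Closest to section 4 are the methods of Goldberg and Chen [4] for optimal stopping and of Zhang and Jaillet [23] for convex programs. They run an iterative algorithm on the entire scenario tree and evaluate its output lazily by nested simulation. We use the same device. Their iterations converge sublinearly, so the resulting bounds are good in $T$ at fixed accuracy but exponential in a power of $1/\epsilon$. Our iteration converges geometrically. We know of no earlier bound for the present class that is quasi-polynomial in both $T$ and $1/\epsilon$. Nor do we know of an earlier scheme for it with depth polylogarithmic in both. Solving general Markov decision processes exactly is P-complete [20].

Several ingredients have precedents. In singular control with proportional costs, the derivative of the value function solves a stopping game; see [12]. Bisecting all coordinates of a solution at once is the principle of Hochbaum's algorithm [11]. Penalizing an obstacle is classical [2]. Our analysis of Newton's method uses the stability of exponential functions under small uniform perturbations, as in [1, 3]. The main new step is the reduction of a DP with general convex costs to logarithmically many stopping games, each needed only to constant accuracy (Lemmas 3.2 and 3.3).

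## 2. Preliminaries.

**2.1. Definitions.** We write $[a,\dots,b]$ for an interval of integers. The *slope* of a function $\varphi$ at $I$ is $\sigma_\varphi(I):=\varphi(I+1)-\varphi(I)$, and $\varphi$ is convex if its slopes are nondecreasing. The symbol $\|\cdot\|$ denotes the maximum norm. We set $\operatorname{clip}_c(v):=\min\{c,\max\{-c,v\}\}$. Scalar functions act on vectors componentwise. Throughout, $T\ge2$ and $\tau:=T+1$.

A function $g:\mathbb Z^2\to\mathbb R\cup\{+\infty\}$ is *$L^\natural$-convex* if

$$g(p)+g(q)\ge g\big((p-k\mathbf 1)\vee q\big)+g\big(p\wedge(q+k\mathbf 1)\big)\tag{2.1}$$

for all $p,q\in\mathbb Z^2$ and all integers $k\ge0$. Here $\vee$ and $\wedge$ are the componentwise maximum and minimum. We use the following standard facts [18, Chaps. 5, 7].

- Convex functions of $I$, of $y$, or of $y-I$ are $L^\natural$-convex in $(I,y)$, and the class is closed under sums.
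- The set on which an $L^\natural$-convex function is finite is described by bounds on $I$, $y$, and $y-I$.
- If $g$ is $L^\natural$-convex with bounded domain, then $y\mapsto g(I,y)$ and $I\mapsto\min_yg(I,y)$ are convex.

DEFINITION 2.1. *The DP* (1.1) *is a* single-resource convex DP *if the following hold.*

(i) *Each $\mathcal H_t$ is finite, each $\mathcal S_t$ is a finite interval of integers, and each $D_t$ is an integer.*

(ii) *For $t\le T$, each $g_t(h,\cdot,\cdot)$ is nonnegative and $L^\natural$-convex. The action set $\mathcal A_t(h,I):=\{y:g_t(h,I,y)<\infty\}$ is nonempty exactly when $I\in\mathcal S_t$. Every action $y$ satisfies $y-D_t\in\mathcal S_{t+1}$ almost surely given $H_t=h$.*

(iii) *Each $g_{T+1}(h,\cdot)$ is a nonnegative convex function on $\mathcal S_{T+1}$.*

By the facts above, every $z_t(h,\cdot)$ is convex. We are given a bound $U_{\mathcal S}\ge2$ on all $|\mathcal S_t|$ and a bound $U_g\ge1$ on all finite costs. We are also given a bound $\Gamma>0$ on the absolute slopes of all the functions $z_t(h,\cdot)$. The choice $\Gamma=\tau U_g$ is always valid.

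DEFINITION 2.2. *Let $0<\gamma\le\Gamma$. The DP is* $\gamma$-sharp *if, for each $t\ge2$ and $h\in\mathcal H_t$, there is an integer $I^\circ$ such that the cost $g_t$ at $(h,I)$ is at least $\gamma|I-I^\circ|$, for every $I$ and every action.*

**2.2. Input models and limitations.** Costs are given by value oracles, which also report the bounds that define the action sets. We consider two descriptions of the randomness.

In the *simulator model*, we can draw an independent copy of $(D_t,H_{t+1})$ conditional on any given $H_t=h$. A *step* is one such draw, one oracle call, one arithmetic operation, or one comparison.

In the *explicit model*, the sets $\mathcal H_t$ and the rational transition probabilities are listed. Independent demands correspond to $|\mathcal H_t|=1$. We let $N\ge T$ bound the binary length of the input and of each oracle answer.

Definition 2.1 covers the convex DPs of [10] with dynamics $I_{t+1}=I_t+x_t-D_t$ and bounds on $I_t$, $x_t$, and $I_t+x_t$. To see this, put $y_t=I_t+x_t$ and average the one-period cost over $D_t$. We do not treat the other transition coefficients allowed in [10].

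Some condition such as sharpness is needed for relative error in the simulator model. Suppose that a single choice $y\in\{0,1\}$ is followed, with probability $8\zeta$, by an alarm state. In one instance the alarm state costs $y$. In another, a different alarm state costs $1-y$. Nothing else is charged, so $z^*=0$ in both. A policy that makes at most $1/(16\zeta)$ draws sees no alarm with probability at least $1/2$. It therefore has expected cost at least $2\zeta$ on one of the two instances.

## 3. Computing slopes in few rounds.

The algorithm keeps an estimate of every slope and repeatedly reduces the largest error by a constant factor. We first isolate the property of (1.1) that permits this.

**3.1. A linear test for a slope.**

DEFINITION 3.1. *A* comparison system *consists of a finite set of nodes divided into layers $1,\dots,\tau$, an unknown vector $s$ indexed by the nodes, and a* test. *Given a node $i$ and a number $m$, the test returns $r\in\mathbb R\cup\{\pm\infty\}$ and a nonnegative row vector $p$ such that*

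$$\min\{m,\ r+ps\}\le s_i\le\max\{m,\ r+ps\}.\tag{3.1}$$

*The row $p$ is supported on the layer after that of $i$, and its entries sum to at most one. In the last layer, $p=0$.*

Thus $s_i$ lies between the guess $m$ and a linear function of the next layer. It is essential that the same linear function appears on both sides of (3.1).

LEMMA 3.2. *Let $g$ be $L^\natural$-convex with bounded domain, let $Z$ be convex and finite at every $y$ occurring in that domain, and put $\varphi(I):=\min_y\{g(I,y)+Z(y)\}$. Suppose that $\varphi(I)$ and $\varphi(I+1)$ are finite. Given $m$, a binary search that evaluates only $g$ does one of the following:*

(i) *it certifies that $\sigma_\varphi(I)\le m$;*

(ii) *it certifies that $\sigma_\varphi(I)\ge m$;*

(iii) *it finds $y$ such that $g(I,y)$ and $g(I+1,y+1)$ are finite and $\sigma_\varphi(I)$ lies between $m$ and $g(I+1,y+1)-g(I,y)+\sigma_Z(y)$.*

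The slopes of a single-resource convex DP therefore form a comparison system. Its nodes are the triples $i=(t,h,I)$ with $I,I+1\in\mathcal S_t$, and $s_i$ is the slope of $z_t(h,\cdot)$ at $I$. For $t\le T$, apply Lemma 3.2 with $Z$ equal to the expectation in (1.1). In cases (i) and (ii), return $p=0$, with $r=-\infty$ and $r=+\infty$, respectively. In case (iii), return

$$r=g_t(h,I+1,y+1)-g_t(h,I,y),$$

and let $p$ be the conditional distribution of the node $(t+1,H_{t+1},y-D_t)$. In the last layer, return $r=s_i$ and $p=0$.

**3.2. Halving the error.** Let $m$ now be a vector of guesses. Testing each node $i$ at $m_i$ gives a vector $r$ and a matrix $P$. We evaluate the chain $P$, but restrict the correction at every node to half of the current error bound.

LEMMA 3.3. *Suppose that $\|s-m\|\le2\rho$, where $\rho>0$. Let $q:=\operatorname{clip}_2\big((r+Pm-m)/\rho\big)$, and let $w$ be the solution of*

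$$w=\operatorname{clip}_1(q+Pw).\tag{3.2}$$

*Then $\|s-(m+\rho w)\|\le\rho$.*

Equation (3.2) defines $w$ layer by layer. It is the recursion of a stopping game, and it still has $\tau$ nonlinear steps.

**3.3. Solving the clipped recursion.** An *evaluation* is the computation, for given $d\ge0$ and $f$, of the solution $v$ of the linear system

$$(1+d_i)v_i=f_i+(Pv)_i\quad\text{for all }i.\tag{3.3}$$

Let $i=i_0,i_1,\dots$ be the Markov chain with transition matrix $P$, which stops with the probability missing from each row. Then

$$v_i=E\Big[\sum_k f_{i_k}\prod_{l\le k}(1+d_{i_l})^{-1}\Big].\tag{3.4}$$

Algorithm 1 replaces the clipping in (3.2) by the penalty $\mu\sinh x$. It decreases $\mu$ geometrically and takes one Newton step for each value.

---
ALGORITHM 1. CLIPSOLVE$(P,q)$.

1. $\lambda\leftarrow48+8\lceil\ln\tau\rceil$, $x\leftarrow0$
2. $J\leftarrow$ the least integer with $e^{-\lambda}(9/8)^J\ge4\lambda$
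3. **for** $j=J,\dots,0$ **do**
4. &emsp; $\mu\leftarrow e^{-\lambda}(9/8)^j$
5. &emsp; $d\leftarrow\mu\cosh x$, $f\leftarrow\lambda q+\mu(x\cosh x-\sinh x)$
6. &emsp; $x\leftarrow$ any vector within $1/5$ of the solution of (3.3)
7. **return** $x/\lambda$
---

LEMMA 3.4. *Let $\|q\|\le2$. Then* CLIPSOLVE *performs $O(\log T)$ evaluations and returns a vector within $1/4$ of the solution of* (3.2). *Throughout, $\|d\|=O(\lambda)$ and $\|f\|=O(\lambda^2)$, and both $x$ and the exact solution of* (3.3) *have norm at most $2\lambda$.*

The reason is that the error of a Newton step at a node is proportional to $d_i$, which is also the rate at which (3.4) discounts there. These errors therefore do not accumulate over the horizon.

**3.4. The algorithm.** Algorithm 2 combines the two preceding lemmas.

---
ALGORITHM 2. SLOPEBISECT$(\Gamma,\delta)$.

1. $m\leftarrow0$, $\rho\leftarrow\Gamma/2$
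2. **while** $2\rho>\delta$ **do**
3. &emsp; Test every node $i$ at $m_i$, obtaining $r$ and $P$
4. &emsp; $q\leftarrow$ any vector of norm at most $2$ within $1/(4\tau)$ of $\operatorname{clip}_2((r+Pm-m)/\rho)$
5. &emsp; $m\leftarrow m+\rho\cdot{}$CLIPSOLVE$(P,q)$
6. &emsp; $\rho\leftarrow3\rho/4$
7. **return** $m$
---

THEOREM 3.5. *Consider a comparison system with $\|s\|\le\Gamma$, and let $0<\delta\le\Gamma/2$. For all choices permitted in Algorithms* 1 *and* 2, SLOPEBISECT *returns $m$ with $\|m-s\|\le\delta$. It executes its loop $O(\log(\Gamma/\delta))$ times and performs $O(\log T\log(\Gamma/\delta))$ evaluations.*

## 4. Handling dependent random variables.

In the simulator model, the vectors in Algorithm 2 are too long to store. By (3.4), however, one entry can be estimated from polynomially many sample paths. Doing so requires polynomially many entries of earlier vectors. Theorem 3.5 bounds the depth of this recursion.

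PROPOSITION 4.1. *Let $0<\delta\le\Gamma/2$. In the simulator model, any given slope of a value function of a single-resource convex DP can be estimated to within $\delta$, with probability at least $3/4$, in*

$$(T\Gamma/\delta)^{O(\log T\log(\Gamma/\delta))}\log U_{\mathcal S}$$

*steps.*

The policy chooses each action by binary search on estimated marginal costs. Its loss is at most $\delta$ times its distance from an optimal action. In a sharp DP, that distance can be charged to the cost itself.

THEOREM 4.2. *Consider a single-resource convex DP in the simulator model, and let $0<\epsilon,\zeta<1$. In each of the following cases there is a randomized policy that computes every decision in*

$$u^{O(\log T\log u)}\,\log^{O(1)}(U_{\mathcal S}U_g/\zeta)$$

*steps.*

(i) *With $u=T/\epsilon$, its expected cost is at most $z^*+\epsilon\Gamma U_{\mathcal S}+\zeta$.*

(ii) *If the DP is $\gamma$-sharp for a given $\gamma$, then with $u=T\Gamma/(\gamma\epsilon)$, its expected cost is at most $(1+\epsilon)z^*+\zeta$.*

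The constants are absolute. In particular, the number of steps does not depend on $|\mathcal H_t|$ or on any mixing property of the exogenous process.

COROLLARY 4.3. *Consider inventory control in the simulator model, with*

$$g_t(h,I,y)=\ell_t(h,I)+c_t(h,y-I),\qquad g_{T+1}=\ell_{T+1}.$$

*Let each $c_t(h,\cdot)$ be nonnegative and convex on a finite interval of permitted orders, with no other constraint on the action. Let each $\ell_t(h,\cdot)$ be nonnegative and convex, vanish at $0$, and have absolute slopes in $[\sigma^{\min},\sigma^{\max}]$, where $\sigma^{\min}>0$. Put $U_\sigma:=\sigma^{\max}/\sigma^{\min}$. For $0<\epsilon,\zeta<1$, a policy of expected cost at most $(1+\epsilon)z^*+\zeta$ can be executed in*

$$\exp\big(O(\log^3(TU_\sigma/\epsilon))\big)\,\log^{O(1)}(U_{\mathcal S}U_g/\zeta)$$

*steps per decision.*

Orders may be negative, so the corollary includes cash management.

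## 5. A parallel approximation scheme.

In the explicit model, an evaluation takes $O(\log T)$ matrix products. The number of nodes, however, is proportional to $U_{\mathcal S}$. We reduce it with a variant of $K$-approximation sets. In [10], the set for period $t$ is constructed after period $t+1$ has been solved. Here the sets for all periods must be chosen at once, from coarse information.

Let $W$ be a subset of an integer interval $\mathcal S$ that contains both endpoints, and fix $I^\circ\in\mathcal S$. Write $\lfloor I\rfloor_W$ for the largest element of $W$ not exceeding $I$. For a convex function $\varphi$ on $\mathcal S$, define the convex function $\varphi^W$ by

$$\varphi^W(I^\circ)=\varphi(I^\circ),\qquad \sigma_{\varphi^W}(I)=\sigma_\varphi(\lfloor I\rfloor_W).$$

LEMMA 5.1. *Let $\psi>0$ be convex on $\mathcal S$, with minimizer $I^\circ$, and let $K\ge1$ be an integer with $\psi\le2^K\psi(I^\circ)$. For $0<\eta<1$ there is a set $W$ of size $O(K\eta^{-1}\log(2|\mathcal S|))$ such that*

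$$|\varphi^W-\varphi|\le\eta\varphi\quad\text{for every convex }\varphi\text{ with }\psi/8\le\varphi\le8\psi.$$

*The set is given by an explicit formula in the results of $2K$ independent binary searches on $\psi$.*

To obtain the coarse information, we add a large constant to the terminal cost and halve it repeatedly. Each solution supplies the sets for the next one.

THEOREM 5.2. *Consider a single-resource convex DP in the explicit model, and let $0<\epsilon,\zeta<1$. A deterministic parallel algorithm computes convex piecewise linear functions $\tilde z_t(h,\cdot)$ such that*

$$z_t\le\tilde z_t\le(1+\epsilon)z_t+\zeta\quad\text{for all }t.$$

*Counting an oracle call as one operation, its work is polynomial in $N$, $1/\epsilon$, and $\log(1/\zeta)$, and its depth is*

$$\log^{O(1)}\big(NU_{\mathcal S}U_g/(\epsilon\zeta)\big).$$

If the terminal cost is at least one, taking $\zeta=\epsilon$ gives relative error $2\epsilon$. If, in addition, $U_{\mathcal S}$, $U_g$, and $1/\epsilon$ are polynomial in $N$, the depth is polylogarithmic in $N$.

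## 6. Final remarks.

For single-resource convex DPs, the horizon affects the required number of nested expectations only through logarithmic factors. This is what allows a simulator to replace the list of exogenous states.

Three questions remain open. The first is whether the bound in Theorem 4.2 can be made polynomial. The second is whether Lemma 3.2 has a substitute for two or more controlled resources. The third is whether the depth in Theorem 5.2 can be kept polylogarithmic in $T$ when $\zeta$ is exponentially small. We have not implemented the algorithms and make no claim about their practical speed.

## Appendix A. Proofs.

*Proof of Lemma 3.2.* Let $[\alpha(I),\dots,\beta(I)]$ be the set on which $g(I,\cdot)$ is finite. The domain of $g$ is described by bounds on $I$, $y$, and $y-I$. Hence both endpoints increase by $0$ or $1$ when $I$ increases by one. The union of the sets for $I$ and $I+1$ is thus $Y:=[\alpha(I),\dots,\beta(I+1)]$. Define

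$$a(y):=g(I+1,y)-g(I,y)\qquad(y\in Y),$$

$$b(y):=g(I+1,y+1)-g(I,y)+\sigma_Z(y)\qquad(y,y+1\in Y).$$

The function $a$ can equal $+\infty$ only at the left end of $Y$, and $-\infty$ only at the right end. By (2.1) with $k=0$, it is nonincreasing. The function $b$ is finite. For $y\le y'$, inequality (2.1) with $p=(I+1,y'+1)$, $q=(I,y)$, and $k=1$ gives

$$g(I+1,y'+1)+g(I,y)\ge g(I,y')+g(I+1,y+1).$$

Together with the convexity of $Z$, this shows that $b$ is nondecreasing.

Let $y_0$ and $y_1$ attain $\varphi(I)$ and $\varphi(I+1)$, and put $\sigma:=\sigma_\varphi(I)$. Using $y_0$ or $y_0+1$ as an action at $I+1$ gives

$$\sigma\le a(y_0),\qquad \sigma\le b(y_0)\ \text{ if }y_0+1\in Y.$$

Using $y_1$ or $y_1-1$ as an action at $I$ gives

$$\sigma\ge a(y_1),\qquad \sigma\ge b(y_1-1)\ \text{ if }y_1-1\in Y.$$

If $a<m$ throughout $Y$, we are in case (i). If $a\ge m$ throughout $Y$, we are in case (ii). Otherwise, binary search finds $y$ with $a(y)\ge m>a(y+1)$.

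If $y_0\ge y+1$, then $\sigma\le a(y_0)<m$. If $y_0\le y$, then $\sigma\le b(y_0)\le b(y)$. Hence $\sigma\le\max\{m,b(y)\}$.

If $y_1\le y$, then $\sigma\ge a(y_1)\ge m$. If $y_1\ge y+1$, then $\sigma\ge b(y_1-1)\ge b(y)$. Hence $\sigma\ge\min\{m,b(y)\}$. ∎

*Proof of Lemma 3.3.* Put $e:=(s-m)/\rho$ and $\bar q:=(r+Pm-m)/\rho$. Since $\|Pw\|\le1$, equation (3.2) also holds with $\bar q$ in place of $q$. By (3.1),

$$\min\{0,\bar q+Pe\}\le e\le\max\{0,\bar q+Pe\}.$$

We prove $|e_i-w_i|\le1$ by backward induction on the layer of $i$. The induction hypothesis gives $|(Pe)_i-(Pw)_i|\le1$, and this is trivial in the last layer. Since $e_i\le2$,

$$e_i\le\min\big\{2,\max\{0,\bar q_i+(Pw)_i+1\}\big\}=1+\operatorname{clip}_1\big(\bar q_i+(Pw)_i\big)=1+w_i.$$

The inequality $e_i\ge w_i-1$ is symmetric. ∎

*Proof of Lemma 3.4.* Clearly $J=O(\lambda)=O(\log T)$, and all values of $\mu$ lie in $[e^{-\lambda},9\lambda/2]$. For $\mu>0$, let $x^\mu$ solve

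$$x^\mu-Px^\mu+\mu\sinh x^\mu=\lambda q.\tag{A.1}$$

This determines $x^\mu$ uniquely, layer by layer. We repeatedly use the following observation:

$$\text{if }v_i=\|v\|,\text{ then }(v-Pv)_i\ge0.\tag{A.2}$$

When the norm is attained at a negative entry, the arguments below apply with all signs reversed. Applying (A.2) to (A.1) gives

$$\mu\sinh\|x^\mu\|\le2\lambda.\tag{A.3}$$

Put $\kappa:=\lambda/8$. The choice of $\lambda$ ensures $\kappa\ge\ln\tau$ and $\kappa\ge\ln(5\lambda)$. For $\mu\ge e^{-\lambda}$, inequality (A.3) gives $e^{\|x^\mu\|}\le5\lambda e^\lambda$, so

$$\|x^\mu\|\le\lambda+\kappa.\tag{A.4}$$

(a) *Changing $\mu$.* Let $\mu'=8\mu/9$, and suppose that $c:=\|x^{\mu'}-x^\mu\|=x_i^{\mu'}-x_i^\mu$. Subtracting the two equations (A.1) and using (A.2) gives $\mu'\sinh x_i^{\mu'}\le\mu\sinh x_i^\mu$. Since $\cosh(v+u)\ge e^{-u}\cosh v$ for $u\ge0$,

$$(1-e^{-c})\cosh x_i^\mu\le\sinh x_i^{\mu'}-\sinh x_i^\mu\le\tfrac18\sinh x_i^\mu\le\tfrac18\cosh x_i^\mu.$$

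Thus $c\le\ln(8/7)<0.14$.

(b) *One Newton step.* Suppose that $\|x-x^\mu\|\le1/2$, and let $v$ be the exact solution of (3.3) for the data in line 5. The error $e:=v-x^\mu$ satisfies

$$(e-Pe)_i+d_ie_i=\mu\big(\sinh x_i^\mu-\sinh x_i-(x_i^\mu-x_i)\cosh x_i\big).$$

Every derivative of $\sinh$ at $x_i$ has absolute value at most $\cosh x_i$. By Taylor expansion, the right-hand side has absolute value at most $(\exp(1/2)-3/2)d_i<0.15\,d_i$. Now (A.2) gives $\|e\|<0.15$. After line 6, the iterate is therefore within $0.35$ of $x^\mu$.

At the first iteration $\mu\ge4\lambda$, so $\|x^\mu\|\le1/2$ by (A.3). By (a) and (b), every iteration starts within $1/2$ of its $x^\mu$ and ends within $0.35$ of it. With (A.4), this gives $\|x\|,\|v\|\le2\lambda$. Moreover,

$$d_i\le e^{1/2}\mu\cosh\|x^\mu\|\le e^{1/2}(\mu+2\lambda)=O(\lambda),$$

and hence $\|f\|=O(\lambda^2)$.

(c) *The last value of $\mu$.* Let $\mu=e^{-\lambda}$ and $\omega:=\lambda w$, where $w$ solves (3.2). Then $\omega=\operatorname{clip}_\lambda(\lambda q+P\omega)$.

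Suppose that $x_i^\mu-\omega_i>\kappa$. By (A.4) we have $\omega_i<\lambda$, so $\omega_i\ge\lambda q_i+(P\omega)_i$. Also $x_i^\mu>-\lambda+\kappa$, so $-\mu\sinh x_i^\mu\le e^{-\kappa}$. Equation (A.1) now gives

$$x_i^\mu-\omega_i\le\big(P(x^\mu-\omega)\big)_i+e^{-\kappa}.$$

The symmetric inequality holds when $\omega_i-x_i^\mu>\kappa$. Backward induction over the layers yields

$$\|x^\mu-\omega\|\le\kappa+\tau e^{-\kappa}\le\kappa+1.$$

The returned vector is within $(\kappa+1.35)/\lambda<1/4$ of $w$. ∎

*Proof of Theorem 3.5.* We show that $\|s-m\|\le2\rho$ whenever line 2 is reached. This holds initially. Let $w$ be the vector of Lemma 3.3. Clipping is nonexpansive, so the error allowed in line 4 changes the solution of (3.2) by at most $\tau\cdot1/(4\tau)=1/4$. By Lemma 3.4, CLIPSOLVE returns a vector within $1/2$ of $w$. By Lemma 3.3, the new error is at most $3\rho/2$, which is twice the new value of $\rho$. The counts follow from line 6 and Lemma 3.4. ∎

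*Proof of Proposition 4.1.* An execution of Algorithm 2 chooses $R=O(\log T\log(\Gamma/\delta))$ vectors $v^1,\dots,v^R$ inexactly. These are the vectors $q$ in its line 4 and the vectors $x$ in line 6 of Algorithm 1. At a node $i$, the quantities $m_i,r_i,d_i,f_i$ and the action that defines row $i$ of $P$ are determined by the entries chosen earlier at that same node.

*The estimates.* To each pair $(i,k)$, with $i=(t,h,I)$, attach its own independent *bundle* of $M$ sample paths of the exogenous process started from $H_t=h$. If $v^k$ is a vector $q$, estimate $v_i^k$ by replacing $(Pm)_i$ with its sample mean. If $v^k$ is a vector $x$, use the sample mean of the expression in (3.4), truncated to $[-2\lambda,2\lambda]$. We reserve half of each tolerance for rounding. By (3.4), inverse polynomial precision in $d$ and $f$ suffices.

Suppose that all earlier vectors meet their tolerances. Then $\|m\|\le2\Gamma$ and $\rho>\delta/2$. By Lemma 3.4, each sample of (3.4) has absolute value $O(\tau\lambda^2)$. Hoeffding's inequality shows that the estimate misses its tolerance with probability at most

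$$\pi:=2e^{-M/B},\qquad\text{where }B=(T\Gamma/\delta)^{O(1)}.$$

*The computation.* We compute entries only on request, store them, and generate a bundle when its pair is first requested. The output requests $R$ pairs. Each pair requests at most $2M\tau R$ pairs, all with smaller $k$. The number of requested pairs is therefore at most

$$Q:=(4M\tau R)^{R+1}.$$

Since $\ln Q=O(R\log(M\tau R))$, some $M=(T\Gamma/\delta)^{O(1)}$ satisfies $\pi Q\le1/4$. Each test takes $O(\log U_{\mathcal S})$ steps, so the running time is as claimed.

*Correctness.* Imagine that all bundles are drawn in advance. Define *ideal* vectors by induction on $k$. At every node, form the estimate from the earlier ideal vectors. If it misses its tolerance, call $(i,k)$ *bad* and substitute the exact value. The ideal vectors constitute a permitted execution, so Theorem 3.5 applies to them.

Fix $(i,k)$ and condition on all other bundles. This determines whether the actual computation requests $(i,k)$, because its bundle is not read before the first request. It also determines the ideal vectors of smaller index. Hence the conditional probability that $(i,k)$ is bad is at most $\pi$. Summing over pairs, the probability that some requested pair is bad is at most $\pi Q\le1/4$.

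If no requested pair is bad, induction on $k$ shows that every requested entry equals its ideal value. The output then has error at most $\delta$. ∎

*Proof of Theorem 4.2.* At the current state $(t,h,I)$, put

$$Z(y):=E[z_{t+1}(H_{t+1},y-D_t)\mid H_t=h],\qquad G(y):=g_t(h,I,y)+Z(y).$$

Let $y^*$ minimize $G$. A slope of $Z$ is an expectation of slopes of $z_{t+1}$. Take $O((\Gamma/\delta)^2)$ draws of $(D_t,H_{t+1})$, and estimate each corresponding slope to within $\delta/2$ by a median of repetitions of Proposition 4.1. The average estimates $\sigma_Z(y)$ to within $\delta$ with probability at least $3/4$. A further median of $O(\log(1/\pi'))$ repetitions reduces the failure probability to any desired $\pi'$.

Run binary search on the sign of the estimated slope of $G$. It ends at an action $y$ with two properties. The estimate at $y$ is nonnegative, unless $y$ is the largest action. The estimate at $y-1$ is negative, unless $y$ is the smallest action. If all estimates are accurate, convexity gives

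$$G(y)\le G(y^*)+\delta|y-y^*|.\tag{A.5}$$

Choose $\pi'$ so that (A.5) fails with probability at most $\zeta/(T\tau U_g)$, and use fresh randomness for each decision.

Consider the modified policy that takes $y^*$ whenever (A.5) fails. The two policies have the same trajectory except with probability at most $\zeta/(\tau U_g)$. Their expected costs therefore differ by at most $\zeta$. Let $C_t$ denote the cost-to-go of the modified policy.

For (i), take $\delta=\epsilon\Gamma/T$. Backward induction with (A.5) gives $C_t\le z_t+(T+1-t)\delta U_{\mathcal S}$.

For (ii), take $\eta=\epsilon/(6T)$ and $\delta=\eta\gamma$. Sharpness and the triangle inequality give

$$z_{t+1}(h',I')+z_{t+1}(h',I'')\ge\gamma|I'-I''|$$

for all $h',I',I''$. Consequently,

$$\gamma|y-y^*|\le Z(y)+Z(y^*)\le G(y)+G(y^*).$$

Substituting in (A.5), we obtain

$$G(y)\le\frac{1+\eta}{1-\eta}\,G(y^*)\le e^{3\eta}z_t(h,I).$$

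Since costs are nonnegative, backward induction gives $C_t\le e^{3\eta(T+1-t)}z_t$. In particular, $C_1\le e^{\epsilon/2}z^*\le(1+\epsilon)z^*$.

In both cases $\Gamma/\delta=O(u)$ and $T\le u$, which gives the running time. ∎

*Proof of Corollary 4.3.* The same orders are feasible from $I$ and from $I+1$. Using them from both levels changes the cost of each period by at most $\sigma^{\max}$. Hence $\Gamma=\tau\sigma^{\max}$ is valid. Since $\ell_t(h,I)\ge\sigma^{\min}|I|$, the DP is $\sigma^{\min}$-sharp. Apply Theorem 4.2(ii). ∎

*Proof of Lemma 5.1.* For $k=1,\dots,K$, let $[a_k,\dots,b_k]$ be the set on which $\psi\le2^k\psi(I^\circ)$. The last of these intervals is $\mathcal S$. Put $L:=\lceil256/\eta\rceil$. Let $W$ consist of the points of $\mathcal S$ of the form $c+j2^l$, where $c$ is one of the $a_k$ or $b_k$, and $j,l$ are integers with $|j|\le2L$ and $0\le l\le\log_2|\mathcal S|$.

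Let $w<w'$ be consecutive in $W$, let $w<i<w'$, and let $c$ be one of the endpoints. Since $i\notin W$, we have $|i-c|>2L$. Choose $l\ge1$ with $L2^l<|i-c|\le2L2^l$. Then $i$ lies between two consecutive points $c+j2^l$ with $|j|\le2L$. Each of them is in $W$ or beyond an endpoint of $\mathcal S$. It follows that

$$w'-w\le2^l<|i-c|/L.\tag{A.6}$$

Fix $I\in\mathcal S$, take the least $k$ with $I\in[a_k,\dots,b_k]$, and write $a=a_k$, $b=b_k$. Then $2^k\psi(I^\circ)\le2\psi(I)$. Put $\Delta(i):=\sigma_\varphi(i)-\sigma_\varphi(i-1)\ge0$. Both $I$ and $I^\circ$ lie in $[a,\dots,b]$, so

$$|\varphi^W(I)-\varphi(I)|\le\sum_{j=a}^{b-1}\big(\sigma_\varphi(j)-\sigma_\varphi(\lfloor j\rfloor_W)\big).$$

Expand the right-hand side in the increments $\Delta(i)$. If $i\in W$, then $\Delta(i)$ does not occur. If $w<i<w'$ as above, it occurs $w'-i$ times. By (A.6) and summation by parts, the sum is at most

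$$\frac1L\sum_{a<i<b}\min\{i-a,b-i\}\Delta(i)=\frac{\varphi(a)+\varphi(b)-\varphi(\lfloor\frac{a+b}2\rfloor)-\varphi(\lceil\frac{a+b}2\rceil)}{L}.$$

Finally, $\varphi(a)+\varphi(b)\le16\cdot2^k\psi(I^\circ)\le32\psi(I)\le256\varphi(I)$. ∎

*Proof of Theorem 5.2.* Adding $\theta>0$ to the terminal cost changes each value function to $z_t+\theta$. We describe a *refinement step*. Its input consists of convex piecewise linear functions $\psi_{t,h}$ within a factor $4$ of $z_t(h,\cdot)+\theta$. Its output consists of convex piecewise linear functions $\psi'_{t,h}$ with

$$|\psi'_{t,h}-(z_t(h,\cdot)+\theta)|\le\tfrac\epsilon4\,(z_t(h,\cdot)+\theta).\tag{A.7}$$

(a) *Compression.* In parallel for all $(t,h)$, find a minimizer $I^\circ_{t,h}$ of $\psi_{t,h}$. Construct the set $W_{t,h}$ of Lemma 5.1, with $\eta=\epsilon/(16\tau)$ and $K=O(\log(2+\tau U_g/\theta))$.

For the analysis, define $\bar z_{T+1}:=g_{T+1}+\theta$ and $\hat z_t(h,\cdot):=\bar z_t(h,\cdot)^{W_{t,h}}$. For $t\le T$, define $\bar z_t$ by (1.1) with $\hat z_{t+1}$ in place of $z_{t+1}$. These functions are convex. Backward induction gives

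$$(1-\eta)^{\tau-t+1}(z_t+\theta)\le\hat z_t\le(1+\eta)^{\tau-t+1}(z_t+\theta).$$

Indeed, the bound at $t+1$ passes through (1.1) because costs are nonnegative. It places $\bar z_t$ within a factor $2$ of $z_t+\theta$, and hence within a factor $8$ of $\psi_{t,h}$. Lemma 5.1 then applies. In particular,

$$|\hat z_t-(z_t+\theta)|\le\tfrac\epsilon8(z_t+\theta).\tag{A.8}$$

(b) *Slopes.* Consider the slopes of $\bar z_t(h,\cdot)$ at the points of $W_{t,h}$ other than its maximum. By Lemma 3.2, they form a comparison system. The test is that of section 3.1, except that the next level $y-D_t$ is rounded down to $W_{t+1,H_{t+1}}$. This system has polynomially many nodes, and its slopes have absolute value at most $2(\tau U_g+\theta)$.

Run Algorithm 2 with this slope bound and with $\delta=\epsilon\theta/(8\tau U_{\mathcal S})$. For each $(t,h)$, replace the estimates by their prefix maxima. They become nondecreasing and remain within $\delta$ of the true slopes. Let $\chi_{t,h}$ be the convex function that vanishes at $I^\circ_{t,h}$ and has these slopes between consecutive points of $W_{t,h}$. With $c_{t,h}:=\hat z_t(h,I^\circ_{t,h})=\bar z_t(h,I^\circ_{t,h})$, we have

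$$\|\chi_{t,h}-(\hat z_t(h,\cdot)-c_{t,h})\|\le\delta U_{\mathcal S}.$$

(c) *Values.* The constants $c_{T+1,h}$ are known. The others satisfy

$$c_{t,h}=k_{t,h}+E[c_{t+1,H_{t+1}}\mid H_t=h],$$

where

$$k_{t,h}:=\min_y\big\{g_t(h,I^\circ_{t,h},y)+E[\hat z_{t+1}(H_{t+1},y-D_t)-c_{t+1,H_{t+1}}\mid H_t=h]\big\}.$$

Substituting the functions $\chi$ in this minimum changes it by at most $\delta U_{\mathcal S}$. All the resulting minima are found in parallel by binary search. One evaluation with $d=0$ then gives estimates $c'_{t,h}$ within $T\delta U_{\mathcal S}$ of $c_{t,h}$.

The functions $\psi'_{t,h}:=\chi_{t,h}+c'_{t,h}$ are within $\tau\delta U_{\mathcal S}=\epsilon\theta/8$ of $\hat z_t(h,\cdot)$. Together with (A.8), this proves (A.7).

(d) *The outer loop.* Start with $\theta=\tau U_g$ and $\psi_{t,h}\equiv\theta$. By (A.7), the output for $\theta$ is a valid input for $\theta/2$. Stop after the first refinement step with $\theta\le\zeta/2$, and return $\tilde z_t(h,\cdot):=\psi'_{t,h}/(1-\epsilon/4)$. Then

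$$z_t\le\tilde z_t\le(1+\epsilon)(z_t+\theta)\le(1+\epsilon)z_t+\zeta.$$

(e) *Work and depth.* There are $O(\log(TU_g/\zeta))$ refinement steps. By Theorem 3.5, each has $O(\log T\log(TU_{\mathcal S}U_g/(\epsilon\zeta)))$ rounds of evaluations and tests. Tests at different nodes run in parallel, and each binary search takes $O(\log U_{\mathcal S})$ iterations.

Let $\Lambda$ be the diagonal matrix with entries $(1+d_i)^{-1}$. The solution of (3.3) is $\sum_{k<\tau}(\Lambda P)^k\Lambda f$, which repeated squaring computes with $O(\log T)$ matrix products. By (3.4) and Lemma 3.4, it suffices to keep $O(\log T)$ bits of $d$, $f$, and $x$ in Algorithm 1.

A refinement step uses its input only to find the integer sets $W_{t,h}$ and the points $I^\circ_{t,h}$. Number sizes therefore do not compound between steps, and all rationals have polynomial length. Arithmetic on such numbers, prefix operations, and matrix products take polynomial work and polylogarithmic depth [13]. This proves the stated bounds. ∎
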